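\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title[Null controllability by one impulse]{Exact null controllability of backward stochastic heat equations by one impulse under a geometric condition on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An impulse supported in part of the domain cannot bring every solution of the heat equation exactly to rest. We show that a multiplicative noise driven by one Brownian motion can remove this obstruction for the backward stochastic heat equation. The noise coefficient is $F(t)b(x)$, where $F$ is adapted, bounded and bounded away from zero, and $b$ is Lipschitz. The domain is smooth, compact and connected, of any dimension, and its boundary has no contact of infinite order with geodesics. If no billiard ray lies in a level set of $b$, then one adapted impulse on any set of positive measure gives exact null controllability in arbitrarily short time. Moreover, one local snapshot of the forward equation bounds the whole state in mean square at all times after the initial one, including times before the snapshot, with no a priori bound. The condition is generic in Euclidean domains. On an interval and on a closed surface of negative curvature, one localized impulse suffices if and only if $b$ is not constant. As an application, we solve the minimal norm problem with target zero and, under the ray condition, estimate its cost from both sides.
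\end{abstract}

\maketitle

\section{Introduction}

An impulse control changes the state of a system at isolated instants and leaves it alone in between. For the heat equation, the reach of such controls is well understood. In \cite{PWX}, Phung, Wang and Xu related approximate controllability by one localized impulse to a unique continuation estimate at one time, and applied it to rapid stabilization. In \cite{DWZ}, Duan, Wang and Zhang studied the corresponding minimal time problem. One cannot replace approximate by exact controllability in this theory: Qin and Wang \cite{QW} proved that finitely many impulses do not give null controllability unless they act on the whole domain.

In \cite{Liu}, Liu took up impulse controllability for the stochastic equation $dy=Ay\,dt+F(t)y\,dW$, together with minimal norm and minimal time problems whose target is a ball. The noise there is scalar, so the eigenmodes evolve separately and the conclusions have the same form as without noise. A noise coefficient that depends on the space variable couples the modes, and in control theory this has usually been an obstacle. For the forward heat equation with a distributed drift control, it can destroy null controllability \cite{HL}, while positive results are available for analytic coefficients on the torus \cite{LW,LiuWu}.

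For backward stochastic heat equations, null controllability is known when the control acts during a time interval \cite{TZ} or, in a convex domain, during a set of times of positive measure \cite{LY}. The second result, due to L\"u and Yin, is the closest to ours. It rests on the estimate
\begin{equation}\label{eq:LY}
\E\|y(T)\|^2_{L^2(D)}\le C\big(\E\|y(0)\|^2_{L^2(D)}\big)^{1-\alpha}\big(\E\|y(T)\|^2_{L^2(G)}\big)^{\alpha},\qquad 0<\alpha<1,
\end{equation}
for the forward equation. Similarly, the stability estimate of L\"u \cite{Lu} for recovering an earlier state from $y(T)$ needs an a priori bound on the solution. These results allow the noise to vanish, so their conditional form cannot be avoided.

This paper shows that the coupling of modes can produce controllability that the deterministic equation does not have. Consider
\[
dy=\Delta y\,dt+F(t)b(x)y\,dW(t)
\]
with Dirichlet boundary conditions, where $b$ is Lipschitz and $F$ is adapted, bounded and bounded away from zero. Suppose that the domain $D$ satisfies the usual smoothness and finite contact assumptions of geometric control, and that no billiard ray lies in a level set of $b$. We prove that
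\begin{equation}\label{eq:intro}
\E\|y(t)\|^2_{L^2(D)}\le C(t,\tilde T)\,\E\|y(\tilde T)\|^2_{L^2(G)}
\end{equation}
for every set $G$ of positive measure and all $t,\tilde T\in(0,T]$, in either order. Thus \eqref{eq:LY} holds with $\alpha=1$, and recovering the state at an earlier positive time becomes a Lipschitz stable problem. By duality, one impulse on $G$ drives the backward equation exactly to zero. The noise may be arbitrarily weak, and a single Brownian motion suffices in every dimension.

The mechanism is as follows. Without noise, a mode of frequency $K$ decays like $e^{-tK^2}$. We show that the noise moves a part of it, of size at least $e^{-CK\ln K}$, to low frequencies. Indeed, iterating the It\^o isometry bounds long products of the heat semigroup and of multiplication by $b$. We combine these products into polynomials of two kinds. The first kind selects a narrow spectral window. The second approximates multiplication by $e^{i\mu b}$ with $|\mu|$ comparable to $K$. Under the ray condition, this multiplication lowers the frequency of a fixed portion of the state by a fixed factor. Repeating the two steps gives an inequality of Nash type, and \eqref{eq:intro} then follows from the energy identity.

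Several ideas are borrowed. That multiplicative noise destabilizes high-frequency states is the theme of Hairer and Rosati \cite{HR} and of \cite{HPRY}, where it serves to bound Lyapunov exponents under nondegeneracy assumptions on the noise. Multiplication by $e^{i\mu b}$ is a familiar tool in bilinear quantum control \cite{DN}. The use of resolvent estimates as a black box follows Burq and Zworski \cite{BZ}. The last step combines Nash's argument \cite{Nash} with the telescoping form \cite{Miller} of the Lebeau--Robbiano method \cite{LR}.

Section 2 formulates the problem and states Theorems \ref{thm:abs}, \ref{thm:heat} and \ref{thm:norm}. Section 3 contains the auxiliary results that lead to the Nash type inequality. The three theorems are proved in Sections 4, 5 and 6, respectively. Section 7 gives examples, which show that the ray condition is generic and cannot simply be dropped.

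\section{Problem formulation and main results}

Let $W$ be a one dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\{\cF_t\}_{t\ge0}$ be its augmented natural filtration. Let $H$ and $U$ be real separable Hilbert spaces. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of either space, and we complexify $H$ when necessary. The space $L^2_{\cF_t}(\Omega;H)$ consists of the square integrable $\cF_t$-measurable random variables with values in $H$. The subscript $\F$ indicates a space of progressively measurable processes.

Let $A\le0$ be a self-adjoint operator on $H$. We set
\[
S(t)=e^{tA},\quad \Lambda=(-A)^{1/2},\quad P_K=\mathbf 1_{[0,K]}(\Lambda),\quad \Pi_{K,r}=\mathbf 1_{[K-r,K+r]}(\Lambda),
\]
and denote the domain of $\Lambda$ by $V$. Let $B\in\mathcal L(U,H)$, let $\Sigma\in\mathcal L(H)$ be self-adjoint, and let $F\in L^\infty_\F(0,T;\R)$. Throughout the paper we assume that
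\begin{equation}\label{eq:F}
|F(t)|\ge F_0>0\quad\text{for a.e. }t\in(0,T),\ \mathbb P\text{-a.s.}
\end{equation}

Let $0\le t_0<\tilde T\le T$. The controlled system is the backward equation
\begin{equation}\label{eq:z}
\begin{cases}
dz=-Az\,dt-F(t)\Sigma Z\,dt+Z\,dW(t), & t\in(t_0,T)\setminus\{\tilde T\},\\
z(T)=\eta,\quad z(\tilde T^-)=z(\tilde T)+Bu,
\end{cases}
\end{equation}
where $\eta\in L^2_{\cF_T}(\Omega;H)$ and the impulse $u$ belongs to $L^2_{\cF_{\tilde T}}(\Omega;U)$. It is solved first on $[\tilde T,T]$ and then on $[t_0,\tilde T)$. We call \eqref{eq:z} \emph{impulse null controllable} if for every $\eta$ there is such a $u$ with $z(t_0)=0$, $\mathbb P$-a.s. The adjoint system is the forward equation
\begin{equation}\label{eq:y}
\begin{cases}
dy=Ay\,dt+F(t)\Sigma y\,dW(t), & t\in(t_0,T),\\
y(t_0)=y_0\in L^2_{\cF_{t_0}}(\Omega;H).
\end{cases}
\end{equation}
For the well-posedness of both equations and for It\^o's formula we refer to \cite{LZ}.

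We use three assumptions. The first is the spectral inequality used in \cite{Liu}. The second says that $\Sigma$ behaves like a Lipschitz multiplier. The third says that $e^{i\mu\Sigma}$ can lower the frequency of part of any narrow spectral cluster.

\smallskip
$\mathbf{(H)}$: There are $\gamma\in(0,1)$ and $N>0$ such that
\[
\|P_Kf\|\le e^{N(1+K^{2\gamma})}\|B^*P_Kf\|\quad\text{for all }K>0,\ f\in H.
\]

$\mathbf{(L)}$: The operators $\Sigma$ and $e^{i\mu\Sigma}$, $\mu\in\R$, map $V$ into $V$, and there is $N>0$ such that for all $f\in V$ and $\mu\in\R$,
\[
\|\Lambda\Sigma f\|\le N(\|\Lambda f\|+\|f\|),\qquad \|\Lambda e^{i\mu\Sigma}f\|\le N(\|\Lambda f\|+|\mu|\,\|f\|).
\]

$\mathbf{(D)}$: There are $a\in[0,\frac12)$, $\delta\in(0,\frac14]$ and $K_*\ge2$ with the following property. If $K\ge K_*$, $\varepsilon=\delta K^{-a}$, and $g=\Pi_{K,\varepsilon}g$ is a vector in the complexification of $H$, then
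\[
\|P_{(1-\varepsilon)K}\,e^{i\mu\Sigma}g\|\ge\varepsilon\|g\|\quad\text{for some }\mu\in[-K,K].
\]

With these constants we define
\[
\beta=\max\{1+2a,\,2\gamma\}\in[1,2),\qquad
\Phi(\sigma)=\sigma^{-\frac{\beta}{2-\beta}}\Big[\ln\Big(e+\frac1\sigma\Big)\Big]^{\frac2{2-\beta}}.
\]
Our first result is abstract.

\begin{theorem}\label{thm:abs}
Suppose that \eqref{eq:F}, $\mathbf{(H)}$, $\mathbf{(L)}$ and $\mathbf{(D)}$ hold. Then there is $C>0$ such that the following statements hold for all $0\le t_0<\tilde T\le T$.

$(i)$ For every solution of \eqref{eq:y} and every $t\in(t_0,T]$,
\begin{equation}\label{eq:obs}
\E\|y(t)\|^2\le e^{C\Phi(\sigma)}\,\E\|B^*y(\tilde T)\|^2,\qquad \sigma=\min\{t,\tilde T\}-t_0 .
\end{equation}

$(ii)$ System \eqref{eq:z} is impulse null controllable, and the impulse can be chosen with
\begin{equation}\label{eq:cost}
\E\|u\|^2\le e^{C\Phi(\tilde T-t_0)}\,\E\|\eta\|^2 .
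\end{equation}
\end{theorem}

We now turn to heat equations. Let $D$ be a smooth, compact, connected Riemannian manifold with a possibly empty boundary, such as the closure of a smooth bounded domain of $\R^d$. We assume that no geodesic has a contact of infinite order with $\partial D$. A \emph{ray} is a unit speed generalized geodesic $[0,\infty)\to D$ in the sense of \cite{MS}. It follows geodesics in the interior, and it reflects at the boundary or glides along it. We take
\begin{equation}\label{eq:setting}
H=U=L^2(D),\qquad A=\Delta,\qquad \Sigma f=bf,\qquad Bu=\chi_Gu,
\end{equation}
with Dirichlet conditions if $\partial D\ne\emptyset$. Here $b:D\to\R$ is Lipschitz, and $G\subset D$ is measurable with measure $|G|>0$. The geometric condition is the following.

\smallskip
$\mathbf{(G)}$: No ray is contained in a level set of $b$.

\smallskip
The next theorem is the main result of the paper.

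\begin{theorem}\label{thm:heat}
Consider the setting \eqref{eq:setting}, with $F$ satisfying \eqref{eq:F}.

$(i)$ If $\mathbf{(G)}$ holds, then the conclusions of Theorem \ref{thm:abs} hold with $\beta=1$, that is, with $\Phi(\sigma)=\sigma^{-1}\ln^2(e+1/\sigma)$.

$(ii)$ If $D$ is a closed surface of negative curvature and $b$ is not constant, then they hold with any $\beta\in(1,2)$.

$(iii)$ If $b$ is constant and $|D\setminus G|>0$, then \eqref{eq:z} is not impulse null controllable.

In particular, let $D$ be an interval or a closed surface of negative curvature, and let $0<|G|<|D|$. Then \eqref{eq:z} is impulse null controllable if and only if $b$ is not constant.
\end{theorem}

These results allow us to pose the minimal norm problem with the exact target zero:
\[
\mathbf{(NP)}_\eta:\qquad \cN(\eta)=\inf\big\{\E\|u\|^2:\ u\in L^2_{\cF_{\tilde T}}(\Omega;U),\ z(t_0)=0\big\}.
\]

\begin{theorem}\label{thm:norm}
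Under the assumptions of Theorem \ref{thm:abs}, problem $\mathbf{(NP)}_\eta$ has a unique optimal control for every $\eta$. In the situation of Theorem \ref{thm:heat}$(i)$, suppose in addition that $G$ is not dense in $D$. Then there are $c,C>0$, independent of $t_0$ and $\tilde T$, such that, with $\sigma=\tilde T-t_0$,
\begin{equation}\label{eq:two}
c\exp\Big(\frac c\sigma\Big)\le\sup_{\E\|\eta\|^2\le1}\cN(\eta)\le\exp\Big(\frac C\sigma\ln^2\Big(e+\frac1\sigma\Big)\Big).
\end{equation}
\end{theorem}

\begin{remark}
The controlled equation in \cite{Liu} is the forward one. For that equation no noise of the present type can give exact null controllability by a localized impulse, because the mean of the state solves the deterministic impulse problem. In \eqref{eq:z}, by contrast, a random impulse influences $Z$, and through it the drift, on the whole interval $(t_0,\tilde T)$.
\end{remark}

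\begin{remark}
Condition $\mathbf{(G)}$ does not involve $G$, and it is unchanged when $b$ is multiplied by a nonzero constant. We do not claim that it is necessary in dimension $d\ge2$. However, one closed ray in a level set can already destroy \eqref{eq:obs} (Example \ref{ex:disc}), and on a flat torus a nonconstant $b$ need not give impulse null controllability (Example \ref{ex:torus}). We do not know whether the logarithm in \eqref{eq:two} can be removed.
\end{remark}

\section{Auxiliary conclusions}

In Sections 3 and 4, the assumptions of Theorem \ref{thm:abs} are in force. The letters $C$ and $c$ denote positive constants that depend only on $T$, $F_0$, $\|F\|_{L^\infty}$, $\|\Sigma\|$, $\|B\|$ and the constants in the assumptions. ``For large $K$'' means for all $K$ above such a constant.

Fix $L\in(0,T]$. For $0\le t\le L$ and $f\in H$, define
\begin{equation}\label{eq:p}
p_t(f)^2=\sum_{n\ge0}F_0^{2n}\int_{0<s_1<\dots<s_n<t}\big\|S(L-s_n)\Sigma S(s_n-s_{n-1})\cdots\Sigma S(s_1)f\big\|^2\,ds,
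\end{equation}
where the term $n=0$ is $\|S(L)f\|^2$. The $n$-th term is at most $(F_0^2\|\Sigma\|^2t)^n\|f\|^2/n!$. Hence $p_t$ is a continuous seminorm on the complexification of $H$. It is nondecreasing in $t$, and $p_0(f)=\|S(L)f\|$. The first lemma relates it to the forward equation.

\begin{lemma}\label{lem:ito}
Let $y$ solve \eqref{eq:y}, and let $t_0\le r<r+L\le T$. Then
\begin{align}
\E\,p_{L/2}(y(r))^2&\le\E\|S(L/2)y(r+L/2)\|^2,\label{eq:ito1}\\
\E\|B^*S(L/2)y(r+L/2)\|^2&\le\E\|B^*y(r+L)\|^2.\label{eq:ito2}
\end{align}
\end{lemma}

\begin{proof}
Let $X$ be a bounded deterministic operator from $H$ to a Hilbert space. The mild form of \eqref{eq:y}, the It\^o isometry and \eqref{eq:F} give
\begin{equation}\label{eq:iso}
\E\|Xy(r+t)\|^2\ge\E\|XS(t)y(r)\|^2+F_0^2\int_0^t\E\|XS(t-s)\Sigma y(r+s)\|^2\,ds .
\end{equation}
Take $X=S(L/2)$ and $t=L/2$, apply \eqref{eq:iso} again to the integrand, and continue. Dropping the nonnegative remainder, we bound every partial sum of the series for $\E\,p_{L/2}(y(r))^2$. This proves \eqref{eq:ito1}. For \eqref{eq:ito2}, use \eqref{eq:iso} with $X=B^*$, $t=L/2$, and $r+L/2$ in place of $r$.
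\end{proof}

For $h>0$ we put
\[
M_h=\frac1h\int_0^hS(s)\,ds,\qquad\Sigma_h=M_h\Sigma M_h .
\]
The operator $\Sigma_h$ is self-adjoint, and $\|\Sigma_h\|\le\|\Sigma\|$. For a polynomial $Q$, let $|Q|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

\begin{lemma}\label{lem:poly}
Let $Q$ be a complex polynomial of degree at most $m$, and let $f\in H$. Then
\begin{align*}
p_{t-mh}\big(Q(S(h))f\big)&\le|Q|_1\,p_t(f)&&\text{if }mh\le t\le L,\\
p_{t-2mh}\big(Q(\Sigma_h)f\big)&\le|Q|_1\big(1+F_0^{-1}h^{-1/2}\big)^m\,p_t(f)&&\text{if }2mh\le t\le L.
\end{align*}
\end{lemma}

\begin{proof}
We claim that, for $0\le s\le h\le t\le L$,
\begin{equation}\label{eq:shift}
p_{t-h}(S(s)f)\le p_t(f),\qquad F_0^2\int_0^hp_{t-h}(\Sigma S(s)f)^2\,ds\le p_t(f)^2 .
\end{equation}
In the $n$-th term of $p_{t-h}(S(s)f)^2$, substitute $s_j'=s_j+s$. The new times lie in $(0,t)$, and $S(L-s_n)=S(s)S(L-s_n')$ with $\|S(s)\|\le1$. So this term is at most the $n$-th term of $p_t(f)^2$. For the second inequality, use the variables $(s,s_1+s,\dots,s_n+s)$. In the same way, the $n$-th term on the left is at most the $(n+1)$-th term of $p_t(f)^2$. Both comparisons also hold for $n=0$, which proves \eqref{eq:shift}.

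By the triangle and Cauchy--Schwarz inequalities, \eqref{eq:shift} implies
\[
p_{t-h}(M_hf)\le p_t(f),\qquad p_{t-h}(\Sigma M_hf)\le F_0^{-1}h^{-1/2}p_t(f).
\]
Thus $p_{t-2h}(\Sigma_hf)\le F_0^{-1}h^{-1/2}p_t(f)$. Iterating these bounds for each monomial and using the monotonicity of $p_t$ in $t$, we obtain the lemma.
\end{proof}

The next lemma performs one step of the descent in frequency. We write
\[
\cS_K=\{f:\ \|f\|=1,\ \|P_Kf\|\ge1/K\},\qquad K'=K-\delta K^{1-a}.
\]
Note that $K'\ge3K/4$ for $K\ge1$.

\begin{lemma}\label{lem:step}
There is $C_*>0$ with the following property. Let $K\ge C_*$ and $\ell_K=C_*K^{a-1}\ln K$. For each $f\in\cS_K$ there is $f^+\in\cS_{K'}$ such that
\begin{equation}\label{eq:step}
p_{t-\ell_K}(f^+)\le e^{K^2\ell_K}\,p_t(f)\qquad\text{whenever }\ell_K\le t\le L .
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be large and $\varepsilon=\delta K^{-a}$, so that $K'=(1-\varepsilon)K$. The proof has three steps.

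\emph{Step 1. We select a narrow spectral window.} Put
\[
X=S(K^{-2}),\qquad\zeta=\frac{\varepsilon}{12K},\qquad m=\Big\lceil\frac{20\ln K}{\zeta}\Big\rceil\le CK^{1+a}\ln K .
\]
For large $K$ we have $16m^2\le K^4$ and $K^{-4}\le\zeta$. The spectrum of $X$ lies in $[0,1]$, and $P_K=\mathbf 1_{[1/e,1]}(X)$. Divide $[1/e,1]$ into at most $K^4$ intervals of length at most $K^{-4}$. Since $f\in\cS_K$, one of them, say $I$, satisfies $\|\mathbf 1_I(X)f\|\ge K^{-3}$. Choose $x_0\in I$, and write $x_0=e^{-k^2/K^2}$ with $0\le k\le K$.

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and set
\[
Q(x)=\frac{\mathsf T_m\big(1+\zeta^2-(x-x_0)^2\big)}{\mathsf T_m(1+\zeta^2)} .
\]
Then $Q$ has degree $2m$, $Q(x_0)=1$, and $|Q|\le1$ on $[0,1]$. Since $|\mathsf T_m|_1\le3^m$, we have $|Q|_1\le C^m$. Moreover,
\[
\mathsf T_m(1+\zeta^2)\ge\tfrac12(1+\zeta)^m\ge\tfrac12K^{10},
\]
so $|Q(x)|\le2K^{-10}$ when $x\in[0,1]$ and $|x-x_0|\ge\zeta$. Finally, Markov's inequality for polynomials gives $|Q'|\le8m^2$ on $[0,1]$. Hence $Q\ge\frac12$ on $I$.

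Define $f_1=Q(X)f$ and $g=\mathbf 1_{[x_0-\zeta,x_0+\zeta]}(X)f_1$. The properties of $Q$ give
\begin{equation}\label{eq:g}
\tfrac12K^{-3}\le\|g\|\le\|f_1\|\le1,\qquad\|f_1-g\|\le2K^{-10}.
\end{equation}

\emph{Step 2. We lower the frequency of $g$.} Let $\lambda$ belong to the support of the spectral measure of $\Lambda$ at $g$. The numbers $e^{-\lambda^2/K^2}$ and $x_0$ differ by at most $\zeta$, and both exceed $1/6$. Therefore
\[
|\lambda^2-k^2|\le6\zeta K^2=\varepsilon K/2 .
\]
In particular $\|\Lambda g\|\le2K$. We claim that, for some $\mu\in[-K,K]$,
\begin{equation}\label{eq:low}
\|P_{K'}e^{i\mu\Sigma}g\|\ge\varepsilon\|g\| .
\end{equation}
If $k<K/2$, then $\lambda\le3K/4\le K'$, and we take $\mu=0$. If $k\ge K/2$, then $|\lambda-k|\le\varepsilon\le\delta k^{-a}$. We may then apply $\mathbf{(D)}$ at the frequency $k$, and \eqref{eq:low} follows because $(1-\delta k^{-a})k\le K'$.

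\emph{Step 3. We replace $e^{i\mu\Sigma}$ by a polynomial in $\Sigma_h$.} Let $h=K^{-16}$. For $v\in V$, the spectral theorem gives $\|M_hv-v\|\le\sqrt h\,\|\Lambda v\|$. Hence, by $\mathbf{(L)}$,
\[
\|(\Sigma_h-\Sigma)v\|\le C\sqrt h\,(\|\Lambda v\|+\|v\|).
\]
Duhamel's formula and $\mathbf{(L)}$ now yield
\[
\|e^{i\mu\Sigma_h}g-e^{i\mu\Sigma}g\|\le|\mu|\sup_{|s|\le K}\|(\Sigma_h-\Sigma)e^{is\Sigma}g\|\le CK^2\sqrt h=CK^{-6}.
\]
Let $R$ be the Taylor polynomial at $0$ of $x\mapsto e^{i\mu x}$, of degree $n=\lceil e^2K(1+\|\Sigma\|)\rceil$. Then $|R|_1\le e^K$, and for real $x$ with $|x|\le\|\Sigma\|$,
\[
|R(x)-e^{i\mu x}|\le\frac{(K\|\Sigma\|)^{n+1}}{(n+1)!}\le e^{-K}.
\]
Put $f_2=R(\Sigma_h)f_1$. The last two estimates and \eqref{eq:g} show that, for large $K$,
\[
\|f_2-e^{i\mu\Sigma}g\|\le CK^{-6}\le\tfrac12\varepsilon\|g\| .
\]
Together with \eqref{eq:g} and \eqref{eq:low}, this gives
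\[
\tfrac14K^{-3}\le\|f_2\|\le2\|g\|,\qquad\|P_{K'}f_2\|\ge\tfrac14\varepsilon\|f_2\|\ge\|f_2\|/K' .
\]
Thus $f^+=f_2/\|f_2\|$ belongs to $\cS_{K'}$.

Let $\ell=2mK^{-2}+2nh$, so that $\ell\le CK^{a-1}\ln K$. Two applications of Lemma \ref{lem:poly} give, for $\ell\le t\le L$,
\[
p_{t-\ell}(f^+)\le4K^3\,e^K(CK^8)^n\,C^m\,p_t(f)\le e^{CK^{1+a}\ln K}p_t(f).
\]
This implies \eqref{eq:step} if $C_*$ is large enough.
\end{proof}

To sum the steps, we introduce
\[
\rho(K)=K^\beta\ln K .
\]
The function $\rho(K)/K^2$ decreases to zero on $[e^{1/(2-\beta)},\infty)$. For small $s>0$, let $\kappa(s)$ be the solution of $\rho(K)=sK^2$ in this half-line. Then $\kappa$ is decreasing, $\kappa(s)\to\infty$ as $s\to0$, and
\begin{equation}\label{eq:kappa}
\rho(K)\le sK^2\ \text{ for }K\ge\kappa(s),\qquad\rho(\kappa(s))\le C\Phi(s).
\end{equation}
The second bound follows from $\kappa^{2-\beta}=s^{-1}\ln\kappa$, which implies $\ln\kappa\le C\ln(e+1/s)$.

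\begin{proposition}\label{prop:nash}
There are $C_0,C>0$ such that, for all $L\in(0,T]$, $K\ge\kappa(L/C_0)$ and $f\in V$,
\begin{equation}\label{eq:nash}
\|f\|^2\le\frac4{K^2}\|\Lambda f\|^2+e^{C\rho(K)}p_{L/2}(f)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put $K_0=\kappa(L/C_0)$. Since $L\le T$, we have $K_0\ge\max\{C_*,4\}$ when $C_0$ is large. We may assume that $\|f\|=1$. If $f\notin\cS_K$, then $\|f-P_Kf\|\ge\frac12$. In that case $\|\Lambda f\|\ge K/2$, and \eqref{eq:nash} holds.

Let $f\in\cS_K$. Define $K_1=K$ and $K_{j+1}=K_j'$, and let $J\ge1$ be the first index with $K_J\le K_0$. Starting from $f^{(1)}=f$, Lemma \ref{lem:step} produces $f^{(j)}\in\cS_{K_j}$ for $1\le j\le J$. For $1\le j<J$,
\[
\ell_{K_j}=\frac{C_*}{\delta}\,(K_j-K_{j+1})\,K_j^{2a-2}\ln K_j .
\]
Since $K_{j+1}\ge3K_j/4$ and $a<\frac12$, it follows that
\[
\sum_{j=1}^{J-1}\ell_{K_j}\le C\int_{3K_0/4}^\infty k^{2a-2}\ln k\,dk\le C\frac{\rho(K_0)}{K_0^2}=\frac{CL}{C_0},
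\qquad\sum_{j=1}^{J-1}K_j^2\ell_{K_j}\le C\rho(K),
\]
with $C$ independent of $C_0$. Fix $C_0$ so large that the first sum is at most $L/2$. Then \eqref{eq:step} and the monotonicity of $p_t$ give
\[
e^{C\rho(K)}p_{L/2}(f)\ge p_0(f^{(J)})=\|S(L)f^{(J)}\|\ge K_0^{-1}e^{-LK_0^2}.
\]
As $LK_0^2=C_0\rho(K_0)\le C_0\rho(K)$, this proves \eqref{eq:nash}.
\end{proof}

\section{Impulse null controllability}

\begin{proof}[Proof of Theorem \ref{thm:abs}]
Let $y$ solve \eqref{eq:y}, and put
\[
\cE(r)=\E\|y(r)\|^2,\quad\cD(r)=\E\|\Lambda y(r)\|^2,\quad\Theta=\E\|B^*y(\tilde T)\|^2,\quad\tau=\|F\|_{L^\infty}^2\|\Sigma\|^2 .
\]
By It\^o's formula, $\cE$ is absolutely continuous and
\begin{equation}\label{eq:energy}
\cE'\le-2\cD+\tau\cE\quad\text{a.e. in }(t_0,T).
\end{equation}
In particular, $\cE(r')\le e^{\tau T}\cE(r)$ for $r\le r'$. Let $\sigma$ be as in \eqref{eq:obs}, and let $\bar K=\kappa(\sigma/C_1)$, where $C_1\ge2C_0$ will be chosen large.

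\emph{Step 1. A decay estimate up to the observation.} Let $r\in[t_0,t_0+\sigma/2]$, $L=\tilde T-r$ and $K\ge\bar K$. Then $L\ge\sigma/2$. Hence $K\ge\kappa(L/C_0)$, and $LK^2\ge C_1\rho(K)/2$ by \eqref{eq:kappa}.

For $w\in H$, we apply $\mathbf{(H)}$ to $S(L/2)w$ and use $\|(I-P_K)S(L/2)w\|\le e^{-LK^2/2}\|w\|$. This gives
\[
\|S(L/2)w\|^2\le e^{C\rho(K)}\big(\|B^*S(L/2)w\|^2+e^{-LK^2}\|w\|^2\big).
\]
Take $w=y(r+L/2)$ here and $f=y(r)$ in Proposition \ref{prop:nash}. By Lemma \ref{lem:ito} and \eqref{eq:energy}, we obtain for a.e.\ $r$
\[
\cE(r)\le4K^{-2}\cD(r)+e^{C_2\rho(K)}\big(\Theta+e^{-LK^2}\cE(r)\big),
\]
where $C_2$ does not depend on $C_1$. If $C_1\ge2(C_2+1)$, then $e^{C_2\rho(K)-LK^2}\le\frac12$, and so
\[
\cE(r)\le8K^{-2}\cD(r)+2e^{C_2\rho(K)}\Theta .
\]
We also take $C_1$ so large that $\bar K^2\ge8\tau$. Then \eqref{eq:energy} gives
\[
\cE'\le-\frac{K^2}8\cE+\frac{K^2}2e^{C_2\rho(K)}\Theta\quad\text{a.e. in }(t_0,t_0+\sigma/2).
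\]
Therefore, for $t_0\le r-h\le r\le t_0+\sigma/2$ and every $K\ge\bar K$,
\begin{equation}\label{eq:decay}
\cE(r)\le e^{-K^2h/8}\cE(r-h)+4e^{C_2\rho(K)}\Theta .
\end{equation}

\emph{Step 2. Proof of $(i)$.} For $j\ge0$, set
\[
K_j=2^j\bar K,\qquad\rho_j=\rho(K_j),\qquad h_j=64(C_2+1)\rho_jK_j^{-2}.
\]
We have $2\rho_j\le\rho_{j+1}\le8\rho_j$. Since $\beta<2$,
\[
\sum_{j\ge0}h_j\le C\frac{\rho(\bar K)}{\bar K^2}\sum_{j\ge0}(1+j)2^{j(\beta-2)}\le\frac{C\sigma}{C_1},
\]
with $C$ independent of $C_1$. We now fix $C_1$ so large that this sum is at most $\sigma/2$. The times $r_0=t_0+\sigma/2$ and $r_{j+1}=r_j-h_j$ then stay above $t_0$. From \eqref{eq:decay} with $K=K_j$ we get
\[
e^{-(C_2+1)\rho_j}\cE(r_j)\le e^{-(C_2+1)\rho_{j+1}}\cE(r_{j+1})+4e^{-\rho_j}\Theta .
\]
The function $\cE$ is bounded and $\rho_j\to\infty$. Summing over $j$, we find $\cE(r_0)\le Ce^{(C_2+1)\rho(\bar K)}\Theta$. Finally, $\cE(t)\le e^{\tau T}\cE(r_0)$, and $\rho(\bar K)\le C\Phi(\sigma)$ by \eqref{eq:kappa}. This proves \eqref{eq:obs}.

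\emph{Step 3. Proof of $(ii)$.} It\^o's formula for $\langle y,z\rangle$ on $[t_0,\tilde T)$ and on $[\tilde T,T]$ gives
\[
\E\langle y_0,z(t_0)\rangle=\E\langle y(T),\eta\rangle+\E\langle B^*y(\tilde T),u\rangle .
\]
Hence $z(t_0)=0$ if and only if
\begin{equation}\label{eq:dual}
\E\langle B^*y(\tilde T),u\rangle=-\E\langle y(T),\eta\rangle\quad\text{for all }y_0\in L^2_{\cF_{t_0}}(\Omega;H).
\end{equation}
Let $Y$ be the subspace of $L^2_{\cF_{\tilde T}}(\Omega;U)$ formed by all observations $B^*y(\tilde T)$. By \eqref{eq:obs} with $t=T$, the map $B^*y(\tilde T)\mapsto-\E\langle y(T),\eta\rangle$ is a well defined linear functional on $Y$. Its squared norm is at most $e^{C\Phi(\tilde T-t_0)}\E\|\eta\|^2$. The Riesz theorem represents it by an element $u^*\in\overline Y$, which satisfies \eqref{eq:dual} and \eqref{eq:cost}.
\end{proof}

\section{Stochastic heat equations}

In this section we work in the setting \eqref{eq:setting}, and constants may also depend on $D$ and $b$. Here $V=H^1_0(D)$, which means $H^1(D)$ if $\partial D=\emptyset$, and $\|\Lambda f\|=\|\nabla f\|$. Assumption $\mathbf{(L)}$ follows from the product rule. Assumption $\mathbf{(H)}$ holds with $\gamma=\frac12$. Indeed, the spectral inequality of Burq and Moyano \cite{BM} gives $\|P_Kf\|\le Ce^{CK}\|P_Kf\|_{L^2(G)}$ for every set $G$ of positive measure.

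It remains to verify $\mathbf{(D)}$. We derive it from a resolvent estimate.

\smallskip
$\mathbf{(R_\theta)}$: For each $\xi\in\R$ there are $r,C>0$ such that, with $\cO=\{|b-\xi|>r\}$,
\begin{equation}\label{eq:res}
\|f\|\le C\|f\|_{L^2(\cO)}+CK^{\theta-1}\|(\Delta+K^2)f\|
\end{equation}
for all $K\ge C$ and all $f\in H^2(D)\cap V$.

\begin{proposition}\label{prop:kick}
If $\mathbf{(R_\theta)}$ holds for some $\theta\in[0,\frac18)$, then $\mathbf{(D)}$ holds with $a=4\theta$.
\end{proposition}

\begin{proof}
For complex $f,v\in V$, define
\begin{align*}
q(f,v)&=\int_D\big(\nabla f\cdot\nabla\bar v-K^2f\bar v\big)=\langle(\Lambda-K)f,(\Lambda+K)v\rangle,\\
J(f,v)&=\int_D\nabla b\cdot\big(f\nabla\bar v-\bar v\nabla f\big).
\end{align*}

\emph{Step 1. Lipschitz multipliers.} For a complex Lipschitz function $\psi$,
\begin{equation}\label{eq:comm}
q(\psi f,v)=q(f,\bar\psi v)+\int_D\nabla\psi\cdot\big(f\nabla\bar v-\bar v\nabla f\big).
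\end{equation}
Let $\|(\Lambda+K)v\|=1$. Then $\|\nabla v\|\le1$ and $\|v\|\le1/K$, so
\[
\|(\Lambda+K)(\bar\psi v)\|\le2\|\psi\|_\infty+K^{-1}\|\nabla\psi\|_\infty .
\]
We also have $\|\nabla f\|\le K\|f\|+\|(\Lambda-K)f\|$. Since $\Lambda+K$ maps $V$ onto $H$, taking the supremum over $v$ in \eqref{eq:comm} gives
\begin{equation}\label{eq:mult}
\|(\Lambda-K)(\psi f)\|\le2\big(\|\psi\|_\infty+K^{-1}\|\nabla\psi\|_\infty\big)\|(\Lambda-K)f\|+2\|\nabla\psi\|_\infty\|f\| .
\end{equation}

From now on, let $\varepsilon=\delta K^{-4\theta}$ and $g=\Pi_{K,\varepsilon}g$ with $\|g\|=1$. The number $\delta\le\frac14$ will be chosen small, and the constants $c,C$ do not depend on it. For $K\ge1$,
\begin{equation}\label{eq:quasi}
|q(g,v)|\le3\varepsilon K\|v\|\quad\text{for all }v\in V.
\end{equation}

\emph{Step 2. A test function.} We claim that, for small $\delta$ and large $K$, there is $w\in V$ with
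\begin{equation}\label{eq:w}
\|w\|+\|(\Lambda-K)w\|\le C,\qquad|J(g,w)|\ge cK^{1-\theta}.
\end{equation}
Cover the compact set $b(D)$ by finitely many intervals $(\xi_j-r_j,\xi_j+r_j)$, $1\le j\le n$, provided by $\mathbf{(R_\theta)}$. Choose smooth functions $0\le\phi_j\le1$, supported in these intervals, whose sum is $1$ on $b(D)$. For one of them, say $\phi$, the function $f=\phi(b)g$ satisfies $\|f\|\ge1/n$. It vanishes on the corresponding set $\cO$.

By \eqref{eq:mult}, $\|(\Lambda-K)f\|\le C$. Hence $f_R=\Pi_{K,R}f$ satisfies
\[
\|f_R\|_{L^2(\cO)}\le\|f-f_R\|\le C/R .
\]
Apply \eqref{eq:res} to $f_R$, and fix a sufficiently large constant $R$. We obtain
\[
\|(\Delta+K^2)f_R\|\ge cK^{1-\theta}.
\]
Let $v$ be the unit vector in the direction of $-(\Delta+K^2)f_R$. Then $v=\Pi_{K,R}v$ and $q(f,v)\ge cK^{1-\theta}$.

Set $w=\phi'(b)v$. The first bound in \eqref{eq:w} follows from \eqref{eq:mult}. By \eqref{eq:comm} with $\psi=\phi(b)$,
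\[
q(f,v)=q(g,\phi(b)v)+J(g,w)-\int_D\phi''(b)|\nabla b|^2g\bar v .
\]
With \eqref{eq:quasi}, this gives $|J(g,w)|\ge(c-3\delta)K^{1-\theta}-C$. The claim follows.

\emph{Step 3. Multiplication by $e^{i\mu b}$.} For $f\in V$, write $f^\mu=e^{i\mu b}f$. A direct computation gives
\begin{equation}\label{eq:conj}
q(g^\mu,f^\mu)=q(g,f)+i\mu J(g,f)+\mu^2\int_D|\nabla b|^2g\bar f .
\end{equation}
We take $|\mu|=\alpha K^{1-2\theta}$, where $\alpha\in(0,1)$ will be chosen small. The constants $c,C$ do not depend on $\alpha$. The number $iJ(g,g)$ is real, and we choose the sign of $\mu$ so that $i\mu J(g,g)\le0$. Since $4\theta<1$, we have $\mu^2\ge K$ for all $K$ above a threshold depending on $\alpha$. For such $K$ and small $\alpha$, \eqref{eq:quasi}, \eqref{eq:w} and \eqref{eq:conj} yield
\begin{equation}\label{eq:moments}
q(g^\mu,g^\mu)\le C\mu^2,\qquad|q(g^\mu,w^\mu)|\ge c|\mu|K^{1-\theta}-C\mu^2\ge\frac c2|\mu|K^{1-\theta}.
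\end{equation}

Let $\nu$ and $\tilde\nu$ be the spectral measures of $\Lambda$ at $g^\mu$ and $w^\mu$. The measure $\nu$ is a probability measure. By \eqref{eq:mult} and \eqref{eq:w}, $\|(\Lambda-K)w^\mu\|\le C|\mu|$. Hence
\[
\int|\lambda^2-K^2|\,d\tilde\nu\le\|(\Lambda-K)w^\mu\|\,\|(\Lambda+K)w^\mu\|\le C|\mu|K .
\]
The Cauchy--Schwarz inequality gives
\[
|q(g^\mu,w^\mu)|^2\le\int|\lambda^2-K^2|\,d\nu\int|\lambda^2-K^2|\,d\tilde\nu .
\]
Combining these two bounds with \eqref{eq:moments}, we arrive at
\[
\int|\lambda^2-K^2|\,d\nu\ge c|\mu|K^{1-2\theta}=\frac c\alpha\mu^2,\qquad\int(\lambda^2-K^2)\,d\nu\le C\mu^2 .
\]
Fix $\alpha$ so small that $c/\alpha-C\ge2$, and subtract the second inequality from the first. Then
\[
\int\Big(1-\frac{\lambda^2}{K^2}\Big)_+d\nu\ge\frac{\mu^2}{K^2}=\alpha^2K^{-4\theta}.
\]
The integrand is at most $1$ everywhere, and at most $2\varepsilon$ for $\lambda>(1-\varepsilon)K$. If $\delta\le\alpha^2/3$, we conclude that
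\[
\|P_{(1-\varepsilon)K}\,g^\mu\|^2\ge\alpha^2K^{-4\theta}-2\varepsilon\ge\varepsilon\ge\varepsilon^2 .
\]
This is $\mathbf{(D)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heat}]
$(i)$ Under our assumption on $\partial D$, the rays are the projections to $D$ of the orbits of a continuous flow on a compact space, the compressed cosphere bundle \cite{MS}. Fix $\xi\in\R$. For $n\ge1$, consider the initial points whose ray stays in $\{|b-\xi|\le1/n\}$ during $[0,n]$. These sets are closed and decrease with $n$, and their intersection is empty by $\mathbf{(G)}$. So one of them is empty. For this $n$, every ray meets the relatively open set $\cO=\{|b-\xi|>1/n\}$ at some time in $[0,n]$.

This is the geometric control condition for $\cO$. By the theorems of Rauch and Taylor \cite{RT} and of Bardos, Lebeau and Rauch \cite{BLR} (see also \cite{LLTT}), there are then $T_0,C>0$ such that every finite energy solution of $v_{tt}=\Delta v$, with Dirichlet conditions if $\partial D\neq\emptyset$, satisfies
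\[
\|\nabla v(0)\|^2+\|v_t(0)\|^2\le C\int_0^{T_0}\|v_t(t)\|^2_{L^2(\cO)}\,dt .
\]
Take the solution with initial data $(f,iKf)$. The difference $v-e^{iKt}f$ has zero initial data and solves the wave equation with source $e^{iKt}(\Delta+K^2)f$. Hence
\[
\|v_t(t)-iKe^{iKt}f\|\le T_0\|(\Delta+K^2)f\|\quad\text{for }0\le t\le T_0 .
\]
It follows that $K\|f\|\le CK\|f\|_{L^2(\cO)}+C\|(\Delta+K^2)f\|$, which is $\mathbf{(R_0)}$. By Proposition \ref{prop:kick}, Theorem \ref{thm:abs} applies with $a=0$ and $\gamma=\frac12$.

$(ii)$ Dyatlov, Jin and Nonnenmacher \cite[Theorem 2]{DJN} proved an estimate on closed connected surfaces of negative curvature which, for every nonempty open set $\cO$, gives
\[
\|f\|\le C\|f\|_{L^2(\cO)}+C\frac{\ln K}K\|(\Delta+K^2)f\|,\qquad K\ge C,\ f\in H^2(D).
\]
(Take the semiclassical parameter $1/K$ and a symbol supported over $\cO$.) If $b$ is not constant, then for each $\xi$ the open set $\{|b-\xi|>r\}$ is nonempty when $r$ is small. So $\mathbf{(R_\theta)}$ holds for every $\theta\in(0,\frac18)$, and Theorem \ref{thm:abs} applies with $\beta=1+8\theta$.

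$(iii)$ Let $b$ be constant and $y_0$ deterministic. Then $y(t)=\Gamma(t)S(t-t_0)y_0$, where $\Gamma$ is a square integrable scalar martingale with mean $1$ that does not depend on $y_0$. Choose $\varphi\ne0$ in $L^2(D)$ that vanishes on $G$, and put $\eta=S(T-\tilde T)\varphi$. This is nonzero because the semigroup is injective. The range of $S(\tilde T-t_0)$ is dense, so there are $y_0^n$ with $S(\tilde T-t_0)y_0^n\to\varphi$. Along this sequence, the left side of \eqref{eq:dual} tends to $0$ for any $u$, while the right side tends to $-\|\eta\|^2$. Hence no impulse steers $\eta$ to zero.

Finally, every ray in an interval sweeps the whole interval. There $\mathbf{(G)}$ simply says that $b$ is not constant, and the last assertion of the theorem follows.
\end{proof}

\section{Norm optimal control problem}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Let $Y$ and $u^*\in\overline Y$ be as in Step 3 of the proof of Theorem \ref{thm:abs}. By \eqref{eq:dual}, the impulses that give $z(t_0)=0$ are exactly the elements of $u^*+Y^\perp$. So $u^*$ is the unique one of minimal norm. The upper bound in \eqref{eq:two} is \eqref{eq:cost} with $\beta=1$.

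For the lower bound, fix a deterministic $y_0\ne0$ whose support is at distance $r>0$ from $G$. Let $\psi(x)$ be the distance from $x$ to this support. Since $|\nabla\psi|\le1$, It\^o's formula gives, for $s>0$,
\[
\frac d{dt}\,\E\|e^{s\psi}y(t)\|^2\le(2s^2+\tau)\,\E\|e^{s\psi}y(t)\|^2 .
\]
With $s=r/(2\sigma)$ we obtain
\[
\E\|\chi_Gy(\tilde T)\|^2\le e^{-2sr+2s^2\sigma+\tau T}\|y_0\|^2=e^{\tau T-r^2/(2\sigma)}\|y_0\|^2 .
\]
On the other hand, $\E\|y(T)\|^2\ge\|\E y(T)\|^2\ge\|S(T)y_0\|^2>0$. Let $\eta$ be $y(T)$ normalized in $L^2_{\cF_T}(\Omega;H)$. By \eqref{eq:dual}, every impulse that steers $\eta$ to zero satisfies
\[
\E\|y(T)\|^2\le\E\|\chi_Gy(\tilde T)\|^2\;\E\|u\|^2 .
\]
This gives the lower bound in \eqref{eq:two}.
\end{proof}

\section{Examples}

\begin{example}[Generic coefficients]
Let $D$ be the closure of a smooth bounded domain of $\R^d$, $d\ge2$, whose boundary has no contact of infinite order with straight lines. Then $\mathbf{(G)}$ holds on an open and dense subset of $C^\infty(D)$.

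For openness, suppose that $b_n\to b$ uniformly and that each $b_n$ is constant on some ray. By compactness and continuity of the flow, a subsequence of these rays converges to a ray, and $b$ is constant on it.

For density, fix $b_0\in C^\infty(D)$, and let $\mathcal P$ be the space of real polynomials of degree at most $2d$. Let $X$ be the unit tangent bundle either of the interior of $D$ or of $\partial D$. In both cases $\dim X<2d$. For $\xi\in X$, let $x_\xi(t)$ be the straight line, or the geodesic of $\partial D$, with initial condition $\xi$. Define
\[
\Psi:X\times\mathcal P\to\R^{2d},\qquad\Psi(\xi,P)=\Big(\frac{d^j}{dt^j}(b_0+P)(x_\xi(t))\Big|_{t=0}\Big)_{1\le j\le2d}.
\]
For each $\xi$, the affine map $\Psi(\xi,\cdot)$ is onto, as one sees from the polynomials $((x-x_\xi(0))\cdot x_\xi'(0))^j$. Hence $\Psi^{-1}(0)$ is a submanifold of dimension less than $\dim\mathcal P$, and its projection to $\mathcal P$ has measure zero. So, for almost every $P$, the function $b_0+P$ is constant on no interior segment and on no arc of a geodesic of $\partial D$. Every ray contains such a segment or such an arc. Thus $b_0+P$ satisfies $\mathbf{(G)}$.
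\end{example}

\begin{example}[One exceptional ray]\label{ex:disc}
Let $D$ be the closed unit disc and $b(x)=|x-x_0|^2$. The level sets of $b$ contain no segment. If $x_0\ne0$, the boundary circle does not lie in a level set either. Then $\mathbf{(G)}$ holds, and so does \eqref{eq:obs}.

If $x_0=0$, the only rays that violate $\mathbf{(G)}$ run along the boundary circle. In this case \eqref{eq:y} preserves the functions that have the form $f(r)\cos(n\vartheta)$ in polar coordinates. They satisfy $\|\nabla y\|^2\ge n^2\|y\|^2$. By \eqref{eq:energy}, for $t_0<t<\tilde T$,
\[
\E\|y(\tilde T)\|^2\le e^{(\tau-2n^2)(\tilde T-t)}\,\E\|y(t)\|^2 .
\]
For deterministic $y_0\ne0$ we have $\E y(t)\neq0$. Letting $n\to\infty$, we see that \eqref{eq:obs} fails for $t<\tilde T$ with any constant, even if $G=D$.
\end{example}

\begin{example}[A flat torus]\label{ex:torus}
Let $D=\mathbb T^2$, $b=b(x_1)$ and $G=\mathbb T\times G_2$, where $0<|G_2|<|\mathbb T|$. If $y_0$ is deterministic and depends only on $x_2$, then $y(t)=\Gamma(t,x_1)S(t-t_0)y_0$. Here $\Gamma$ is the solution of \eqref{eq:y} with initial value $1$, and $\E\Gamma=1$. The proof of Theorem \ref{thm:heat}$(iii)$ applies with $\varphi$ and $y_0^n$ depending only on $x_2$. Hence \eqref{eq:z} is not impulse null controllable, even when $b$ is not constant. In particular, Theorem \ref{thm:heat}$(ii)$ does not extend to flat surfaces.
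\end{example}

\begin{example}[The rate $K\ln K$]
Let $D=[0,\pi]$, $b(x)=\cos x$ and $F=F_0=1$. Fix $L$, and let $f(x)=\sin kx$. Multiplication by $b$ changes the frequency by at most $1$. Hence the $n$-th term of \eqref{eq:p} is at most $e^{-Lk^2/2}L^n\|f\|^2/n!$ for $n\le k/2$, and at most $L^n\|f\|^2/n!$ for all $n$. It follows that $p_{L/2}(f)^2\le e^{-ck\ln k}\|f\|^2$ for large $k$. Taking $K=4k$, we see that under $\mathbf{(G)}$ the function $\rho(K)=K\ln K$ in \eqref{eq:nash} cannot in general be replaced by one of smaller order.
\end{example}

\end{document}
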